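\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{Exponential Separations between Approximate, R\'enyi, and Pure Local Privacy for Quantum Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

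\begin{abstract}
In classical local differential privacy, a negligible failure parameter $\delta$ gives essentially no statistical advantage, because approximately private mechanisms can be converted into purely private ones. We show that this principle fails for quantum data. For every fixed $\gamma\in(0,1/2)$ and every large $m$, we construct $2^m-1$ states on at most $4m$ qubits that can be identified from $O(m^7/\varepsilon^2)$ copies, for $\varepsilon\le1$, by a measurement satisfying $(\varepsilon,2^{-\gamma m})$-quantum local differential privacy (QLDP). Pure QLDP with any constant privacy parameter requires $\Omega(2^{(1-2\gamma)m})$ copies. This holds for protocols with any finite number of rounds of quantum communication, provided that each user is private against every server. We also establish two strict hierarchies among sequentially interactive protocols with quantum messages. For fixed $0<\gamma<\gamma'\le1$, decreasing $\delta$ from $2^{-\gamma m}$ to $2^{-\gamma' m}$ can raise the sample complexity from polynomial to exponential in $m$. So can increasing the order of R\'enyi privacy from any fixed $\alpha>1$ to any fixed larger order. The hierarchies follow from a contraction inequality for a family of states, which holds for private channels of every output dimension. Finally, we show that the dimension factor in the approximate-to-pure conversion of Nuradha and Wilde is optimal up to polylogarithmic factors, at inverse-polylogarithmic accuracy.
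\end{abstract}

\tableofcontents

\section{Introduction}

In the local model of differential privacy, each user randomizes her own data before a server sees it~\cite{KLNRS}. The guarantee comes in several forms. Pure privacy bounds every likelihood ratio by $e^\varepsilon$, approximate privacy tolerates an additive excess $\delta$, and R\'enyi privacy~\cite{Mironov} bounds one moment of the likelihood ratio. With $n$ users, approximate privacy is meaningful only when $\delta\ll1/n$, since a user may publish her data with probability $\delta$.

For classical data, the choice among these guarantees has little bearing on what can be learned. Bun, Nelson, and Stemmer~\cite{BNS} showed that a non-interactive $(\varepsilon,\delta)$-private protocol with $\delta$ sufficiently small in terms of $n$ can be replaced by an $O(\varepsilon)$-private one with essentially the same utility (see also~\cite{Cheu}). Lower bounds for standard estimation and testing problems are likewise the same under pure privacy and its relaxations, even with interaction~\cite{DR,JMNR}.

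Quantum local differential privacy (QLDP)~\cite{HRF} asks for the same guarantees from a quantum channel, for all input states and all measurements on the output. Nuradha and Wilde~\cite{NW} determined how much trace distance such a channel can retain. For every two distinct states,
\begin{equation}\label{eq:NW}
\sup_{\cN\in\cB^{\varepsilon,\delta}}\frac{T(\cN(\rho),\cN(\sigma))}{T(\rho,\sigma)}=\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1},
\end{equation}
where $\cB^{\varepsilon,\delta}$ is the set of $(\varepsilon,\delta)$-QLDP channels. A small $\delta$ thus has a small effect on any single pair. In their last appendix, they also gave a quantum approximate-to-pure conversion: by depolarizing its output, an $(\varepsilon,\delta)$-QLDP channel with output dimension $d$ is approximated within trace distance $\zeta$, on every input, by an $\varepsilon'$-QLDP channel with
\begin{equation}\label{eq:conversion}
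e^{\varepsilon'}=e^\varepsilon+\frac{\delta d}{\zeta}.
\end{equation}
They asked how such a conversion might be used to transfer sample complexity lower bounds to $\delta>0$. Unlike its classical counterpart, \eqref{eq:conversion} contains a dimension, which is exponential in the number of qubits. This leads to a basic question about the model. Is the dimension an artifact of depolarization, or do approximate and pure QLDP permit different things to be learned?

\subsection{Contributions}

We show that they permit very different things to be learned, already in multiple hypothesis testing. Each of $n$ users holds one copy of a state from a known family, and a protocol \emph{identifies} the family if the server names the state correctly with probability at least $2/3$. The protocol classes are defined in Section~\ref{sec:protocols}. All of them allow quantum messages and a server with quantum memory, and all require privacy against every server.

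\begin{theorem}[Separations between Local Privacy Models]\label{thm:main}
Let $\gamma\in(0,1)$, set $\alpha\coloneqq1/(1-\gamma)$, and let $m\ge\max\{3,\alpha\}$ be an integer. There is a family of $2^m-1$ states on at most $4m$ qubits with the following properties.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1]$, the family is identified non-interactively from $O\big(m^7/(\gamma\varepsilon)^2\big)$ copies, by a measurement that satisfies both $(\varepsilon,2^{-\gamma m})$-QLDP and $(\varepsilon,\alpha)$-R\'enyi QLDP.
\item[(b)] Let $\gamma'\in(\gamma,1]$, $\alpha'\coloneqq1/(1-\gamma')\in(\alpha,\infty]$, and $\varepsilon'\ge0$. A sequential protocol that identifies the family, and satisfies either $(\varepsilon',2^{-\gamma'm})$-QLDP or $(\varepsilon',\alpha')$-R\'enyi QLDP, has
\begin{equation}
n\ge\frac{e^{-\varepsilon'/4}}{20}\,2^{(\gamma'-\gamma)m/4}.
\end{equation}
\item[(c)] Let $\gamma<1/2$ and $\varepsilon'>0$. A fully interactive $\varepsilon'$-QLDP protocol that identifies the family has
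\begin{equation}
n\ge\frac{2^{(1-2\gamma)m}}{576\,e^{\varepsilon'}(e^{\varepsilon'}-1)^2}.
\end{equation}
\end{enumerate}
\end{theorem}

For fixed $\gamma$ and $\varepsilon$, the product $n\delta$ in (a) is exponentially small. Parts (a) and (c) therefore rule out a quantum version of the theorem of~\cite{BNS}. This remains so if the purified protocol may use polynomially more users, a polynomial overhead in the number of qubits, and unrelated interactive mechanisms. Parts (a) and (b) show that every exponential scale of $\delta$ in the stated range, and every R\'enyi order above one, defines a different model. We do not claim that the exponents in (a) and (b) are optimal.

The main technical result is a counterpart of~\eqref{eq:NW} in which one channel must serve many pairs at once (Theorem~\ref{thm:contraction}). Our states are built from a set of $k$ bit strings of length $m$. We show that the average trace distance retained by an $(\varepsilon,\delta)$-QLDP channel is at most $7\kappa^{1/4}$, where
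\begin{equation}
\kappa=\frac{e^\varepsilon+\delta\,2^m}{k}.
\end{equation}
For a suitable set and $\varepsilon\ge1$, some such channel retains $\Omega(\min\{1,\kappa\}/m^3)$. The combination $e^\varepsilon+\delta d$ in~\eqref{eq:conversion} is thus intrinsic to the problem, and we deduce that~\eqref{eq:conversion} is optimal up to polylogarithmic factors at an accuracy $\zeta$ of order $(\log d)^{-3}$ (Corollary~\ref{cor:conversion}). The set behind Theorem~\ref{thm:main} is obtained by a probabilistic argument. We also give an explicit family, with an efficient mechanism, for which the gap against sequential protocols is superpolynomial (Proposition~\ref{prop:explicit}).

The source of the separation is an uncertainty principle. Our mechanism is the Fourier sampling step of Simon's algorithm~\cite{Simon}, applied to states supported on a sparse set. No such state can place much weight on a small set of Fourier outcomes, so the measurement is close to private before any noise is added. A small weight on a single outcome is unavoidable, however, and $\delta$ pays for it. We prove that every channel that reveals the hypothesis has a defect of this kind on certain superpositions.

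\textit{Related work}: Private binary quantum hypothesis testing was studied in~\cite{NW,CHR}, and under approximate privacy also in~\cite{WDH}. Private estimation of observables was studied in~\cite{NBL,SW}. In particular, Shi and Wang~\cite{SW} obtain minimax rates with explicit dependence on $\delta$. In those rates, $\delta$ changes the order of the sample complexity only when $n\delta=\Omega(1)$. Bhalerao, Nuradha, and Leditzky~\cite{BNL} approximate highly private channels by entanglement-breaking ones, again with an error of the form $\delta$ times a dimension. Angrisani and Kashefi~\cite{AK} related purely private measurements to quantum statistical queries, and deduced an exponential separation from non-private learning. We are not aware of an earlier superpolynomial separation between pure QLDP and QLDP with negligible $\delta$, or between two R\'enyi orders above one.

Several of our tools are borrowed. The uncertainty principle in Lemma~\ref{lem:uncertainty} is a one-sided form of the restricted isometry property of subsampled Fourier matrices~\cite{CT,RV}. It is not new, and our proof uses Maurey's empirical method in the manner of~\cite{Bourgain14,HR}. The R\'enyi hierarchy parallels the hierarchy of $\Lambda(p)$ sets of Rudin and Bourgain~\cite{Rudin,Bourgain89}. Our use of Parseval's identity descends from the statistical query lower bound for parities~\cite{BFJKMR}, and the Cauchy--Schwarz step in Theorem~\ref{thm:contraction} was suggested by the analysis of matrix-valued functions on groups in~\cite{GH}. Classical lower bounds for fully interactive protocols appear in~\cite{DR,JMNR}.

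\subsection{Organization}

Section~\ref{sec:background} fixes the privacy models and the protocols. Section~\ref{sec:contraction} defines the states and the mechanism, and proves the contraction inequality. Section~\ref{sec:testing} derives the sample complexity bounds and proves Theorem~\ref{thm:main}. Section~\ref{sec:other} treats purification of channels and the explicit construction, and Section~\ref{sec:conclusion} lists open questions. Two auxiliary lemmas are proved in the appendices.

\section{Notation and Background}\label{sec:background}

\subsection{Notation}

All Hilbert spaces are finite dimensional, and channels are completely positive and trace preserving. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of an operator. The normalized trace distance is $T(\rho,\rho')\coloneqq\frac12\|\rho-\rho'\|_1$, and we use the same symbol for the total variation distance of distributions.

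Throughout, $m\ge3$ and
\begin{equation}
d\coloneqq2^m,\qquad \ell\coloneqq128(m+1)^3,\qquad G\coloneqq\FF_2^m.
\end{equation}
We identify $G$ with the field $\FF_d$ through a fixed basis. The characters of $G$ are $\chi_t(u)\coloneqq(-1)^{t\cdot u}$ for $t\in G$. The symbols $\E_t$ and $\E_u$ denote uniform averages over $G$, and $\E_x$ denotes the uniform average over $G\setminus\{0\}$.

\subsection{Privacy Models}

\begin{definition}[Quantum Local Differential Privacy~\cite{HRF}]
A channel $\cN$ satisfies $(\varepsilon,\delta)$-QLDP if
\begin{equation}
\Tr[M\cN(\rho)]\le e^\varepsilon\Tr[M\cN(\rho')]+\delta
\end{equation}
for all states $\rho,\rho'$ and all $0\le M\le I$. The case $\delta=0$ is called pure privacy, or $\varepsilon$-QLDP. We write $\cB^{\varepsilon,\delta}$ for the set of such channels on a given input space, with arbitrary output space.
\end{definition}

By rescaling, every $\cN\in\cB^{\varepsilon,\delta}$ satisfies
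\begin{equation}\label{eq:scaled}
\Tr[Y\cN(\rho)]\le e^\varepsilon\Tr[Y\cN(\rho')]+\delta\|Y\|\qquad\text{for all }Y\ge0.
\end{equation}

For $\alpha\in(1,\infty)$, let $D_\alpha$ be any quantum R\'enyi divergence that obeys data processing and equals $\frac1{\alpha-1}\ln\sum_yp(y)^\alpha p'(y)^{1-\alpha}$ on commuting states with eigenvalues $p,p'$. The measured and sandwiched divergences are examples. Our results hold for every such choice.

\begin{definition}[R\'enyi QLDP~\cite{Mironov,HRF}]
A channel $\cN$ satisfies $(\varepsilon,\alpha)$-R\'enyi QLDP if $D_\alpha(\cN(\rho)\Vert\cN(\rho'))\le\varepsilon$ for all states $\rho,\rho'$. For $\alpha=\infty$, the term means $\varepsilon$-QLDP.
\end{definition}

\subsection{Protocols}\label{sec:protocols}

There are $n$ users, each holding one input state. The users share no entanglement or secret randomness at the start, and they communicate only with a server. The server has unrestricted quantum memory and ends by measuring it. Public randomness can be supplied through the server's messages.

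\begin{itemize}
\item In a \emph{non-interactive} protocol, each user applies a private channel to her state and sends the output.
\item In a \emph{sequential} protocol, the users act once each, in order. The server sends a quantum message, possibly entangled with its memory. The user applies a channel jointly to the message and her state, and returns the output.
\item In a \emph{fully interactive} protocol, each user keeps a quantum memory and exchanges quantum messages with the server for any finite number of rounds. The rounds of different users may be interleaved. We fix the schedule in advance, since an adaptive choice of whom to address can be implemented with idle messages.
\end{itemize}

An interactive protocol satisfies a privacy constraint if, for every user and every strategy by which a server might interact with her, the channel from her input state to the server's final state satisfies that constraint.

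\section{Contraction of Families of States under Privacy Constraints}\label{sec:contraction}

We first define the family of states, then give a private mechanism for it, and finally bound what any private channel can retain.

\subsection{The Family of States}

Let $\cF$ be the set of the $d^3$ maps $L\colon G\to G$ of the form
\begin{equation}
L(u)=a_0u+a_1u^2+a_2u^4,\qquad a_0,a_1,a_2\in\FF_d.
\end{equation}
These maps are linear over $\FF_2$. Let $\cF^*$ consist of the invertible ones, and let $\E_L$ denote the uniform average over $\cF^*$.

\begin{lemma}[Independence of the Labels]\label{lem:labels}
The following statements hold.
\begin{enumerate}
\item[(i)] If $L$ is uniform in $\cF$, then the images under $L$ of up to three linearly independent vectors are independent and uniform in $G$.
\item[(ii)] We have $|\cF^*|\ge|\cF|/4$. Consequently, $\E_LY(L)\le4\,\E_{L\in\cF}Y(L)$ whenever every $Y(L)$ is positive semi-definite.
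\item[(iii)] If $L$ is uniform in $\cF^*$ and $u\ne0$, then $L(u)$ is uniform in $G\setminus\{0\}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:labels}.
\end{IEEEproof}

\medskip
Fix a set $B\subseteq G$ of size $k\ge2$. The input space is $\cH\coloneqq\CC^{\cF^*}\otimes\CC^B$, with orthonormal basis $\{\ket{L,s}\}$. Let $\sigma$ be its maximally mixed state. Draw $L$ uniformly from $\cF^*$, independently draw a uniform ordered pair $(s,s')$ of distinct elements of $B$, and set $X\coloneqq L(s+s')$. By Lemma~\ref{lem:labels}(iii), $X$ is uniform in $G\setminus\{0\}$. For $x\ne0$, define
\begin{equation}\label{eq:states}
\rho_x\coloneqq\E\!\left[\tfrac12\big(\ket{L,s}+\ket{L,s'}\big)\big(\bra{L,s}+\bra{L,s'}\big)\,\middle|\,X=x\right].
\end{equation}
A user thus holds a classical label $L$ and a superposition of two elements of $B$ whose images under $L$ differ by $x$. Since the conditional law is symmetric in $s$ and $s'$, we have $\rho_x=P_x+O_x$, where
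\begin{equation}\label{eq:split}
P_x\coloneqq\E\big[\proj{L,s}\,\big|\,X=x\big],\qquad
O_x\coloneqq\E\big[\ket{L,s}\!\bra{L,s'}\,\big|\,X=x\big].
\end{equation}
For $t\in G$, we also use the unit vectors and states
\begin{equation}\label{eq:phi}
\ket{\phi_{L,t}}\coloneqq\frac1{\sqrt k}\sum_{s\in B}\chi_t(L(s))\ket{L,s},\qquad
\phi_t\coloneqq\E_L\proj{\phi_{L,t}}.
\end{equation}
The states $\phi_t$ are not among the hypotheses, but a private channel has to protect them too.

The space $\cH$ embeds into $4m$ qubits. A private channel on $\cH$ extends to all states of these qubits with the same guarantee: test whether the input lies in $\cH$, and replace it by $\sigma$ if it does not. Conversely, a private channel on the qubits restricts to one on $\cH$. We therefore work on $\cH$.

\subsection{A Private Fourier Sampling Mechanism}

Consider the measurement that reads $L$, applies $\ket{s}\mapsto\ket{L(s)}$, and measures the $m$ resulting qubits in the Hadamard basis. Its elements are
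\begin{equation}
M_t\coloneqq\frac kd\sum_{L\in\cF^*}\proj{\phi_{L,t}},\qquad t\in G.
\end{equation}
They sum to the identity because each $L$ is injective. Let $F_\rho(t)\coloneqq d\Tr[M_t\rho]$ be the density of the outcome with respect to the uniform distribution. Each $F_\rho$ is a convex combination of functions of the form
\begin{equation}\label{eq:density}
t\mapsto\Big|\sum_{s\in B}\psi_s\chi_t(L(s))\Big|^2,\qquad L\in\cF^*,\quad\psi\in\CC^B,\quad\|\psi\|=1.
\end{equation}
Direct evaluation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:F}
F_\sigma(t)=1,\qquad F_{\rho_x}(t)=1+\chi_t(x),\qquad0\le F_\rho(t)\le k.
\end{equation}
In particular, any two distinct states among $\sigma$ and the $\rho_x$ are at trace distance at least $1/2$.

We call $B$ \emph{spreading} if, for every state $\rho$ on $\cH$ and every $S\subseteq G$,
\begin{equation}\label{eq:spreading}
\sum_{t\in S}\Tr[M_t\rho]\le\frac{\ell|S|+43k}{d}.
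\end{equation}

\begin{lemma}[Uncertainty Principle]\label{lem:uncertainty}
For every $k\in\{2,\ldots,d\}$, there is a spreading set of size $k$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:uncertainty}.
\end{IEEEproof}

\medskip
As in~\cite{NW}, we follow the measurement by depolarization. For $\lambda\in(0,1/2]$, let
\begin{equation}
\cA_\lambda(\rho)\coloneqq\sum_{t\in G}\frac{1-\lambda+\lambda F_\rho(t)}{d}\,\proj t.
\end{equation}
By~\eqref{eq:F}, for every $x\ne0$,
\begin{equation}\label{eq:signal}
T(\cA_\lambda(\rho_x),\cA_\lambda(\sigma))=\lambda/2.
\end{equation}

\begin{proposition}[Privacy of Fourier Sampling]\label{prop:mechanism}
Let $B$ be spreading and $\lambda\in(0,1/2]$.
\begin{enumerate}
\item[(i)] If $2\lambda\ell\le e^\varepsilon-1$, then $\cA_\lambda$ satisfies $(\varepsilon,43\lambda k/d)$-QLDP.
\item[(ii)] If $2\lambda k\le e^\varepsilon-1$, then $\cA_\lambda$ satisfies $\varepsilon$-QLDP.
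\item[(iii)] If $\alpha\in(1,\infty)$, $k^\alpha\le d$, and $4\lambda\ell\alpha/(\alpha-1)\le\varepsilon$, then $\cA_\lambda$ satisfies $(\varepsilon,\alpha)$-R\'enyi QLDP.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
The output is classical, so it suffices to consider events $S\subseteq G$. Let $p_\rho(S)$ be the probability of $S$ on input $\rho$. For every $\rho'$, we have $p_{\rho'}(S)\ge(1-\lambda)|S|/d$. Hence~\eqref{eq:spreading} gives
\begin{equation}\label{eq:privacy-calc}
p_\rho(S)\le(1-\lambda+\lambda\ell)\frac{|S|}d+\frac{43\lambda k}d
\le(1+2\lambda\ell)\,p_{\rho'}(S)+\frac{43\lambda k}d,
\end{equation}
which proves (i). Using $F_\rho\le k$ in place of~\eqref{eq:spreading} proves (ii).

For (iii), let $S\coloneqq\{t:F_\rho(t)>2\ell\}$ and $w\coloneqq\sum_{t\in S}\Tr[M_t\rho]$. Then $\ell|S|/d\le w/2$, and so~\eqref{eq:spreading} implies $w\le86k/d$. Since $\E_tF_\rho(t)=1$ and $F_\rho\le k$,
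\begin{equation}
\E_tF_\rho(t)^\alpha\le(2\ell)^{\alpha-1}+k^{\alpha-1}w\le(2\ell)^{\alpha-1}+86.
\end{equation}
Thus $(\E_tF_\rho(t)^\alpha)^{1/\alpha}\le2\ell+86\le3\ell$. It follows that
\begin{align}
D_\alpha(\cA_\lambda(\rho)\Vert\cA_\lambda(\rho'))
&\le\frac1{\alpha-1}\ln\E_t\big(1+\lambda F_\rho(t)\big)^\alpha-\ln(1-\lambda)\\
&\le\frac\alpha{\alpha-1}\ln(1+3\lambda\ell)+2\lambda\\
&\le\frac{4\lambda\ell\alpha}{\alpha-1},
\end{align}
where the first inequality holds because the density of $\cA_\lambda(\rho')$ is at least $1-\lambda$, and the second uses Minkowski's inequality and $\lambda\le1/2$.
\end{IEEEproof}

\subsection{Contraction under Arbitrary Private Channels}

In~\eqref{eq:NW}, the channel is chosen after the pair of states. We now choose it first, and define
\begin{equation}
\eta_B^{\varepsilon,\delta}\coloneqq\sup_{\cN\in\cB^{\varepsilon,\delta}}\E_x\,T(\cN(\rho_x),\cN(\sigma)).
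\end{equation}
Since $T(\rho_x,\sigma)\in[1/2,1]$, this is the best average contraction ratio up to a factor of two.

\begin{theorem}[Privatized Contraction of the Family]\label{thm:contraction}
Let $\varepsilon\ge0$, $\delta\in[0,1]$, and $\kappa\coloneqq(e^\varepsilon+\delta d)/k$. For every $B\subseteq G$ of size $k\ge2$,
\begin{equation}\label{eq:converse}
\eta_B^{\varepsilon,\delta}\le7\kappa^{1/4}.
\end{equation}
If $B$ is spreading and $\varepsilon\ge1$, then also $\eta_B^{\varepsilon,\delta}\ge\min\{1,\kappa\}/(4\ell)$.
\end{theorem}

\begin{IEEEproof}
\underline{Converse:} We may assume that $\kappa\le1$. Since $k\le d$, we have
\begin{equation}\label{eq:kappa}
e^\varepsilon/k+\delta\le\kappa.
\end{equation}
Fix $\cN\in\cB^{\varepsilon,\delta}$, and set $\omega\coloneqq\cN(\sigma)$ and $\omega_{L,s}\coloneqq\cN(\proj{L,s})$. In this proof, $r,r',s,s'$ are independent and uniform in $B$ unless a restriction is displayed. Note that $\E_{L,s}\,\omega_{L,s}=\omega$.

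For $x\ne0$, choose a Hermitian operator $W_x$ with $\|W_x\|\le1$ and
\begin{equation}
\Tr[W_x\cN(\rho_x-\sigma)]=2\,T(\cN(\rho_x),\cN(\sigma)).
\end{equation}
Set $W_0\coloneqq0$. The Fourier coefficients $\widehat W_t\coloneqq\E_u\chi_t(u)W_u$ are Hermitian and have norm at most one. Orthogonality of the characters gives, for every $a\in G$,
\begin{equation}\label{eq:parseval}
C(a)\coloneqq\E_uW_{u+a}W_u=\sum_t\chi_t(a)\widehat W_t^2,
\qquad\text{and so}\qquad\sum_t\widehat W_t^2=\E_uW_u^2\le I.
\end{equation}
By~\eqref{eq:split}, we have $2\,\E_xT(\cN(\rho_x),\cN(\sigma))=V_1+V_2$, where
\begin{equation}
V_1\coloneqq\E_x\Tr[W_x\cN(P_x-\sigma)],\qquad V_2\coloneqq\E_x\Tr[W_x\cN(O_x)].
\end{equation}

\emph{Step 1: the diagonal part.} Define $Z_{L,s}\coloneqq\E_{s':s'\ne s}W_{L(s+s')}-\widehat W_0$, which is Hermitian with norm at most two. Since $X$ is uniform in $G\setminus\{0\}$ and $\E_{L,s}(\omega_{L,s}-\omega)=0$,
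\begin{equation}
V_1=\E_{L,s}\Tr[Z_{L,s}(\omega_{L,s}-\omega)].
\end{equation}
For fixed $s$, the $k-1$ vectors $s+s'$ are distinct and nonzero, so any two of them are linearly independent over $\FF_2$. For $L$ uniform in $\cF$, Lemma~\ref{lem:labels}(i) shows that $Z_{L,s}$ is an average of $k-1$ pairwise independent, centered operators. Each has second moment $\E_uW_u^2-\widehat W_0^2\le I$. By Lemma~\ref{lem:labels}(ii),
\begin{equation}\label{eq:Z}
\E_LZ_{L,s}^2\le\frac4{k-1}I\le\frac8kI.
\end{equation}
The Cauchy--Schwarz inequality, followed by~\eqref{eq:scaled} and~\eqref{eq:kappa}, now gives
\begin{align}
|V_1|&\le\big(\E_{L,s}\Tr[Z_{L,s}^2\omega_{L,s}]\big)^{1/2}+\big(\E_{L,s}\Tr[Z_{L,s}^2\omega]\big)^{1/2}\\
&\le(8e^\varepsilon/k+4\delta)^{1/2}+(8/k)^{1/2}\le6\sqrt\kappa.\label{eq:V1}
\end{align}

\emph{Step 2: squaring the off-diagonal part.} Let $U$ be a Stinespring isometry of $\cN$, and let $\ket{\xi_{L,s}}\coloneqq U\ket{L,s}$. Operators on the output are understood to act as the identity on the environment. Since $W_0=0$,
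\begin{equation}
V_2=\frac k{k-1}\,\E_{L,r,s}\bra{\xi_{L,r}}W_{L(r+s)}\ket{\xi_{L,s}}.
\end{equation}
The vectors $\ket{\xi_{L,r}}$ have unit norm, and $k/(k-1)\le2$. Hence
\begin{align}
\tfrac14|V_2|^2&\le\E_{L,r}\big\|\E_sW_{L(r+s)}\ket{\xi_{L,s}}\big\|^2\\
&=\E_{L,s,s'}\bra{\xi_{L,s'}}\,\E_rW_{L(r+s')}W_{L(r+s)}\,\ket{\xi_{L,s}}\\
&=\E_{L,s,s'}\bra{\xi_{L,s'}}C(L(s+s'))\ket{\xi_{L,s}}+\E_{L,s,s'}\bra{\xi_{L,s'}}R_{L,s,s'}\ket{\xi_{L,s}},\label{eq:two-terms}
\end{align}
where
\begin{equation}
R_{L,s,s'}\coloneqq\E_rR^{(r)},\qquad R^{(r)}\coloneqq W_{L(r+s')}W_{L(r+s)}-C(L(s+s')).
\end{equation}

\emph{Step 3: the first term of~\eqref{eq:two-terms}.} By~\eqref{eq:phi}, we have $\E_s\chi_t(L(s))\ket{\xi_{L,s}}=k^{-1/2}U\ket{\phi_{L,t}}$. Therefore
\begin{align}
\E_{L,s,s'}\bra{\xi_{L,s'}}C(L(s+s'))\ket{\xi_{L,s}}
&=\frac1k\sum_t\Tr\big[\widehat W_t^2\,\cN(\phi_t)\big]\\
&\le\frac1k\sum_t\Big(e^\varepsilon\Tr\big[\widehat W_t^2\omega\big]+\delta\Big)\le\kappa,\label{eq:main-term}
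\end{align}
where the equality and the last inequality follow from~\eqref{eq:parseval}, and the first inequality is~\eqref{eq:scaled} for the inputs $\phi_t$ and $\sigma$.

\emph{Step 4: the second term of~\eqref{eq:two-terms}.} Suppose that $s+s'$, $r+s$, and $r'+s$ are linearly independent, and let $L$ be uniform in $\cF$. By Lemma~\ref{lem:labels}(i), their images $a,u,u'$ are independent and uniform. We have
\begin{equation}
R^{(r)}=W_{u+a}W_u-C(a),\qquad R^{(r')}=W_{u'+a}W_{u'}-C(a).
\end{equation}
Given $a$, these two operators are independent and centered, so $\E_{L\in\cF}(R^{(r')})^\dagger R^{(r)}=0$.

Linear independence fails only if one of the seven vectors
\begin{equation}
s+s',\quad r+s,\quad r'+s,\quad r+s',\quad r'+s',\quad r+r',\quad r+r'+s+s'
\end{equation}
vanishes, and each vanishes with probability at most $1/k$. Since $\|R^{(r)}\|\le2$, the average of $R_{L,s,s'}^\dagger R_{L,s,s'}$ over $s,s'$ and $L\in\cF$ has norm at most $28/k$. Lemma~\ref{lem:labels}(ii) then gives
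\begin{equation}
\E_{L,s,s'}R_{L,s,s'}^\dagger R_{L,s,s'}\le\frac{112}kI.
\end{equation}
Using the Cauchy--Schwarz inequality, \eqref{eq:scaled}, and~\eqref{eq:kappa} once more,
\begin{align}
\big|\E_{L,s,s'}\bra{\xi_{L,s'}}R_{L,s,s'}\ket{\xi_{L,s}}\big|
&\le\Big(\E_{L,s,s'}\Tr\big[R_{L,s,s'}^\dagger R_{L,s,s'}\,\omega_{L,s}\big]\Big)^{1/2}\\
&\le(112e^\varepsilon/k+4\delta)^{1/2}\le11\sqrt\kappa.\label{eq:error-term}
\end{align}

Inserting~\eqref{eq:main-term} and~\eqref{eq:error-term} into~\eqref{eq:two-terms} yields $|V_2|^2\le48\sqrt\kappa$, so that $|V_2|\le7\kappa^{1/4}$. Together with~\eqref{eq:V1}, this gives $V_1+V_2\le13\kappa^{1/4}$, which implies~\eqref{eq:converse}.

\medskip
\underline{Achievability:} Take $\lambda\coloneqq\min\{1,\kappa\}/(2\ell)$. If $\delta d\ge e^\varepsilon$, then $\lambda\le\delta d/(k\ell)$. In this case $43\lambda k/d\le\delta$ and $2\lambda\ell\le1\le e^\varepsilon-1$, so Proposition~\ref{prop:mechanism}(i) applies. Otherwise $\lambda\le e^\varepsilon/(k\ell)$. Then $2\lambda k\le2e^\varepsilon/\ell\le e^\varepsilon-1$, and Proposition~\ref{prop:mechanism}(ii) applies. In both cases $\cA_\lambda\in\cB^{\varepsilon,\delta}$, and~\eqref{eq:signal} completes the proof.
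\end{IEEEproof}

\begin{remark}[Comparison with Classical Data]
For $\varepsilon=1$, Theorem~\ref{thm:contraction} shows that reducing $\delta$ from $k/d$ to zero can reduce the retained distance from $\Omega(m^{-3})$ to $O(k^{-1/4})$. For $k/d\ll m^{-3}$, a standard truncation excludes this classically. Let $Q$ be an $(\varepsilon,\delta)$-private stochastic matrix, and let $q$ be one of its rows. Put $\widetilde Q(y|z)\coloneqq\min\{Q(y|z),e^\varepsilon q(y)\}$, which removes mass at most $\delta$ from each row. Then
\begin{equation}
Q'(y|z)\coloneqq q(y)+\frac{e^{-\varepsilon}}4\Big(\widetilde Q(y|z)-q(y)\sum_{y'}\widetilde Q(y'|z)\Big)
\end{equation}
is stochastic and lies between $\frac34q(y)$ and $\frac54q(y)$, so it is purely $1$-private. It satisfies $T(Q'p,Q'p')\ge\frac14e^{-\varepsilon}(T(Qp,Qp')-2\delta)$ for all distributions $p,p'$ simultaneously. This repair treats each input symbol separately. The outputs of a quantum channel on different pure states are tied together by linearity, and Step~3 exploits those ties.
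\end{remark}

\section{Applications to Private Quantum Hypothesis Testing}\label{sec:testing}

We now bound the number of users needed to identify $\{\rho_x\}_{x\ne0}$. Both lower bounds start from the following observation. Let $p_x$ be the distribution of the server's answer when all users hold $\rho_x$, and let $p_\sigma$ be its distribution when all users hold $\sigma$. If the protocol identifies the family, then
\begin{equation}\label{eq:success}
\E_xT(p_x,p_\sigma)\ge\E_x\big[p_x(x)-p_\sigma(x)\big]\ge\frac23-\frac1{d-1}\ge\frac12.
\end{equation}

\subsection{Non-Interactive and Sequential Protocols}

\begin{proposition}[Identification by Fourier Sampling]\label{prop:upper}
The family $\{\rho_x\}$ is identified from $n=\lceil8\lambda^{-2}\ln(3d)\rceil$ outputs of $\cA_\lambda$.
\end{proposition}
\begin{IEEEproof}
Given outputs $t_1,\ldots,t_n$, return a nonzero $y$ that maximizes $\frac1n\sum_i\chi_{t_i}(y)$. By~\eqref{eq:F}, under $\rho_x$ this average has mean $\lambda$ for $y=x$ and mean zero for every other nonzero $y$. By Hoeffding's inequality, each average reaches the wrong side of $\lambda/2$ with probability at most $e^{-n\lambda^2/8}\le1/(3d)$. A union bound finishes the proof.
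\end{IEEEproof}

\begin{proposition}[Lower Bound for Sequential Protocols]\label{prop:sequential}
For every $B$ of size $k\ge2$, a sequential $(\varepsilon,\delta)$-QLDP protocol that identifies $\{\rho_x\}$ has
\begin{equation}
n\ge\frac1{14}\left(\frac k{e^\varepsilon+\delta d}\right)^{1/4}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $\cN_i$ map the input of user $i$ to the entire state of the server just after her reply, when users $1,\ldots,i-1$ hold $\sigma$. This channel does not depend on $x$, and it lies in $\cB^{\varepsilon,\delta}$.

Let $p_x^{(i)}$ be the distribution of the answer when the first $i$ users hold $\sigma$ and the others hold $\rho_x$. Then $p_x^{(i-1)}$ and $p_x^{(i)}$ are obtained from $\cN_i(\rho_x)$ and $\cN_i(\sigma)$, respectively, by the same channel. The triangle inequality and data processing give
\begin{equation}
\E_xT(p_x,p_\sigma)\le\sum_{i=1}^n\E_xT(\cN_i(\rho_x),\cN_i(\sigma))\le n\,\eta_B^{\varepsilon,\delta}.
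\end{equation}
Now apply~\eqref{eq:success} and Theorem~\ref{thm:contraction}.
\end{IEEEproof}

\subsection{Fully Interactive Protocols}

With full interaction, the messages sent to any user can depend on the data of all the others, and the preceding argument breaks down. For pure privacy, we replace it with an operator inequality that holds regardless of the server's strategy.

\begin{lemma}[Second Moments of Bounded Linear Maps]\label{lem:second}
Let $\Gamma$ be a linear, Hermiticity-preserving map from operators on $\cH$ to operators on another space. Suppose that $\Gamma(\sigma)=0$ and that $\|\Gamma(\rho)\|\le c$ for all states $\rho$. Then
\begin{equation}
\E_x\Gamma(\rho_x)^2\le\frac{36c^2d}{k^2}I.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix a unit vector $v$. Expanding~\eqref{eq:phi} gives $\phi_t=\sigma+(k-1)\E_x\chi_t(x)O_x$. By Parseval's identity,
\begin{equation}\label{eq:O-bound}
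c^2\ge\E_t\|\Gamma(\phi_t)v\|^2=\frac{(k-1)^2}{d-1}\,\E_x\|\Gamma(O_x)v\|^2.
\end{equation}
For the diagonal part, set $w_x\coloneqq\Gamma(P_x)v$ for $x\ne0$, $w_0\coloneqq0$, $\bar w\coloneqq\E_uw_u$, and $b\coloneqq\E_x\|w_x\|^2$. Since $\E_{L,s}\Gamma(\proj{L,s})=\Gamma(\sigma)=0$,
\begin{align}
b&=\E_{L,s}\big\langle\E_{s':s'\ne s}w_{L(s+s')}-\bar w,\ \Gamma(\proj{L,s})v\big\rangle\\
&\le c\Big(\E_{L,s}\big\|\E_{s':s'\ne s}w_{L(s+s')}-\bar w\big\|^2\Big)^{1/2}\\
&\le c\Big(\frac{4b}{k-1}\Big)^{1/2},
\end{align}
where the last inequality follows from pairwise independence, as in~\eqref{eq:Z}, together with $\E_u\|w_u\|^2\le b$. Hence $b\le4c^2/(k-1)\le4c^2(d-1)/(k-1)^2$. Combining this with~\eqref{eq:O-bound} by Minkowski's inequality,
\begin{equation}
\E_x\|\Gamma(\rho_x)v\|^2\le\frac{9c^2(d-1)}{(k-1)^2}\le\frac{36c^2d}{k^2}.
\end{equation}
Since $v$ was arbitrary, the claim follows.
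\end{IEEEproof}

\medskip
We use the following representation of multi-round interactions~\cite{GW,CDP}. A strategy has a Choi operator $J\ge0$. Up to a constant depending only on the message dimensions, $J$ is the state obtained by a partner who sends half of a fresh maximally entangled state in every round and keeps everything else. If the partner instead follows any strategy ending in a measurement, then outcome $y$ has probability $\Tr[Q_yJ]$, where the operators $Q_y\ge0$ depend only on the partner's strategy. Independent strategies, interleaved according to a fixed schedule, have the tensor product of their Choi operators as their joint Choi operator.

\begin{theorem}[Lower Bound for Fully Interactive Protocols]\label{thm:interactive}
Let $\varepsilon>0$. For every $B$ of size $k\ge2$, a fully interactive $\varepsilon$-QLDP protocol that identifies $\{\rho_x\}$ has
\begin{equation}
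n\ge\frac{k^2}{144\,e^\varepsilon(e^\varepsilon-1)^2\,d}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $J_i(\rho)$ be the Choi operator of the strategy of user $i$ when her input is $\rho$. It is linear in $\rho$. Privacy against the server that sends halves of maximally entangled states gives
\begin{equation}
e^{-\varepsilon}J_i(\sigma)\le J_i(\rho)\le e^\varepsilon J_i(\sigma)
\end{equation}
for all states $\rho$. These operators thus share a support, to which we restrict. Define
\begin{equation}
K_i(\rho)\coloneqq J_i(\sigma)^{-1/2}J_i(\rho)J_i(\sigma)^{-1/2},\qquad\Gamma_i(\rho)\coloneqq K_i(\rho)-\Tr[\rho]I.
\end{equation}
For states $\rho$, the spectrum of $K_i(\rho)$ lies in $[e^{-\varepsilon},e^\varepsilon]$. Hence $\Gamma_i$ satisfies the hypotheses of Lemma~\ref{lem:second} with $c=e^\varepsilon-1$.

Let $\{Q_y\}$ represent the actual server, and set
\begin{equation}
J\coloneqq\bigotimes_iJ_i(\sigma),\qquad A_y\coloneqq J^{1/2}Q_yJ^{1/2},\qquad\tau\coloneqq\sum_yA_y,\qquad K_x\coloneqq\bigotimes_iK_i(\rho_x).
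\end{equation}
Then $p_\sigma(y)=\Tr[A_y]$ and $p_x(y)=\Tr[A_yK_x]$. In particular, $\tau$ is a state. Let $\tau_i$ be its $i$th marginal. The quantity $\Tr[\tau_iK_i(\rho_x)]$ is the total probability of all answers when user $i$ holds $\rho_x$ and the others hold $\sigma$. It equals one, and so
\begin{equation}\label{eq:centered}
\Tr[\tau_i\Gamma_i(\rho_x)]=0.
\end{equation}
We obtain
\begin{align}
\sum_y\sqrt{p_\sigma(y)p_x(y)}&\ge\sum_y\Tr\big[A_yK_x^{1/2}\big]=\Tr\big[\tau K_x^{1/2}\big]\\
&\ge1+\frac12\sum_{i=1}^n\Tr[\tau_i\ln K_i(\rho_x)]\\
&\ge1-\frac{e^\varepsilon}2\sum_{i=1}^n\Tr\big[\tau_i\Gamma_i(\rho_x)^2\big].
\end{align}
Here the first inequality is Cauchy--Schwarz. The second uses $\sqrt z\ge1+\frac12\ln z$ and the additivity of the logarithm on tensor products. The third uses~\eqref{eq:centered} and
\begin{equation}
\ln z\ge1-\frac1z=(z-1)-\frac{(z-1)^2}z\ge(z-1)-e^\varepsilon(z-1)^2\qquad\text{for }z\ge e^{-\varepsilon}.
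\end{equation}
Averaging over $x$ and applying Lemma~\ref{lem:second},
\begin{equation}
\E_x\sum_y\sqrt{p_\sigma(y)p_x(y)}\ge1-\frac{18\,n\,e^\varepsilon(e^\varepsilon-1)^2d}{k^2}.
\end{equation}
On the other hand, $\sum_y\sqrt{p_\sigma(y)p_x(y)}\le\sqrt{1-T(p_x,p_\sigma)^2}\le1-\frac12T(p_x,p_\sigma)^2$. By~\eqref{eq:success} and convexity, the average is at most $7/8$. Comparing the two bounds proves the theorem.
\end{IEEEproof}

\subsection{Separations between the Privacy Models}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $k\coloneqq\lfloor d^{1-\gamma}\rfloor$. Since $m\ge\alpha$, we have $k\ge2$. Also $k\ge d^{1-\gamma}/2$ and $k^\alpha\le d$. Take a spreading set of size $k$ from Lemma~\ref{lem:uncertainty}, and the corresponding states~\eqref{eq:states}.

\underline{Part (a):} Let $\lambda\coloneqq\gamma\varepsilon/(4\ell)$. Then $2\lambda\ell\le e^\varepsilon-1$ and $43\lambda k/d\le k/d\le2^{-\gamma m}$. Moreover, $4\lambda\ell\alpha/(\alpha-1)=\varepsilon$, because $(\alpha-1)/\alpha=\gamma$. Both privacy guarantees follow from Proposition~\ref{prop:mechanism}. By Proposition~\ref{prop:upper}, it suffices to take
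\begin{equation}
n=\left\lceil\frac{128\,\ell^2\ln(3d)}{\gamma^2\varepsilon^2}\right\rceil=O\!\left(\frac{m^7}{\gamma^2\varepsilon^2}\right).
\end{equation}

\underline{Part (b):} Set $K\coloneqq e^{\varepsilon'}d^{1-\gamma'}$. We claim that either hypothesis implies $(\ln K,d^{-\gamma'})$-QLDP. This is immediate for approximate privacy and for $\alpha'=\infty$. For finite $\alpha'$, let $p$ and $p'$ be the acceptance probabilities of one test on the outputs for two inputs. If $p'=0$, then $p=0$, since the divergence is finite. Otherwise, data processing gives $p\,(p/p')^{\alpha'-1}\le e^{(\alpha'-1)\varepsilon'}$. Hence either $p\le Kp'$, or
\begin{equation}
p\le(e^{\varepsilon'}/K)^{\alpha'-1}=d^{-\gamma'},
\end{equation}
which proves the claim. Since
\begin{equation}
\frac{K+d^{1-\gamma'}}k\le4e^{\varepsilon'}d^{-(\gamma'-\gamma)}
\end{equation}
and $14\cdot4^{1/4}<20$, the bound follows from Proposition~\ref{prop:sequential}.

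\underline{Part (c):} Apply Theorem~\ref{thm:interactive} with $k^2/d\ge d^{1-2\gamma}/4$.
\end{IEEEproof}

\begin{remark}[Pairwise Distances Do Not Suffice]
The remark on private multiple hypothesis testing in~\cite{NW} displays an upper bound that depends only on the priors and the pairwise trace distances. For our family, it would give $O(m)$ copies under $1$-QLDP. Theorem~\ref{thm:main} shows that this bound cannot hold in general. The difficulty is that the optimal channel in~\eqref{eq:NW} depends on the pair. The binary results of~\cite{NW} are unaffected.
\end{remark}

\section{Other Applications}\label{sec:other}

\subsection{The Cost of Purifying a Private Channel}

\begin{corollary}[Optimality of the Dimension Factor]\label{cor:conversion}
Let $m\ge3$, $k\in\{2,\ldots,d\}$, $\delta\coloneqq k/d$, and $\zeta\coloneqq1/(16\ell)$. There is a $(1,\delta)$-QLDP channel $\cA$ with output dimension $d$ such that every $\varepsilon'$-QLDP channel $\cA'$ with $\sup_\rho T(\cA(\rho),\cA'(\rho))\le\zeta$ satisfies
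\begin{equation}
e^{\varepsilon'}\ge\frac{\delta d}{(56\ell)^4}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Take a spreading set of size $k$, and let $\cA\coloneqq\cA_\lambda$ with $\lambda=1/(2\ell)$. Proposition~\ref{prop:mechanism}(i) gives the privacy guarantee. By~\eqref{eq:signal} and the triangle inequality,
\begin{equation}
T(\cA'(\rho_x),\cA'(\sigma))\ge\frac1{4\ell}-2\zeta=\frac1{8\ell}
\end{equation}
for every $x\ne0$. Theorem~\ref{thm:contraction}, applied to the pure channel $\cA'$, gives $7(e^{\varepsilon'}/k)^{1/4}\ge1/(8\ell)$, which is the claim.
\end{IEEEproof}

\medskip
For these parameters, the conversion~\eqref{eq:conversion} achieves $e^{\varepsilon'}=e+16\ell\delta d$. No method of purification can therefore improve on depolarization by more than a factor polylogarithmic in $d$, in the worst case and at this accuracy.

\subsection{An Explicit Separation}

The converse in Theorem~\ref{thm:contraction} holds for every set $B$. We may thus replace the random set by an algebraic one, at the price of a smaller gap.

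\begin{proposition}[Separation from BCH Codes]\label{prop:explicit}
Let $r\ge2$, $m\coloneqq r^2$, and
\begin{equation}
B\coloneqq\big\{(z,z^3,\ldots,z^{2r-1}):z\in\FF_{2^r}\setminus\{0\}\big\}\subseteq\FF_2^m.
\end{equation}
For $\varepsilon\in(0,1]$, the mechanism $\cA_{\varepsilon/(4r)}$ satisfies $(\varepsilon,2^{-r})$-QLDP and identifies $\{\rho_x\}$ from $O(r^4/\varepsilon^2)$ copies. Every sequential $\varepsilon'$-QLDP protocol that identifies $\{\rho_x\}$ uses $\Omega(e^{-\varepsilon'/4}2^{r/4})$ copies.
\end{proposition}
\begin{IEEEproof}
The elements of $B$ are the columns of a BCH parity-check matrix, and every set of at most $2r$ of them is linearly independent over $\FF_2$ (see~\cite{ABI}). For uniform $t$ and fixed $L\in\cF^*$, the signs $\chi_t(L(s))$ with $s\in B$ are thus uniform and $2r$-wise independent. For real $\psi$, Khintchine's inequality gives
\begin{equation}
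\E_t\Big(\sum_{s\in B}\psi_s\chi_t(L(s))\Big)^{2r}\le(2r-1)!!\,\|\psi\|^{2r}\le r^r\|\psi\|^{2r}.
\end{equation}
Apply this to the real and imaginary parts in~\eqref{eq:density}. Minkowski's inequality then yields $\E_tF_\rho(t)^r\le r^r$ for every state $\rho$. Splitting according to whether $F_\rho(t)$ exceeds $2r$, we find
\begin{equation}
\sum_{t\in S}\Tr[M_t\rho]\le\frac{2r|S|}d+\frac{r^r}{(2r)^{r-1}}=\frac{2r|S|}d+r\,2^{1-r}.
\end{equation}
With $\lambda=\varepsilon/(4r)$, the calculation in~\eqref{eq:privacy-calc} now gives $p_\rho(S)\le(1+\varepsilon)p_{\rho'}(S)+2^{-r}$. The sample bounds follow from Propositions~\ref{prop:upper} and~\ref{prop:sequential}, with $k=2^r-1$.
\end{IEEEproof}

\medskip
Here membership in $B$ and invertibility of $L$ can be tested in time polynomial in $r$. Apart from these tests, a user needs only linear algebra over $\FF_2$, Hadamard gates, and classical randomness. The server's search in Proposition~\ref{prop:upper} is exhaustive, and we make no claim about its running time.

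\section{Concluding Remarks and Future Directions}\label{sec:conclusion}

For classical data, a negligible $\delta$ can be truncated away, input by input. We have shown that for quantum data it can decide whether a testing problem needs polynomially or exponentially many samples. Among sequential protocols, the same is true of the exponential scale of $\delta$ and of the R\'enyi order. Lower bounds proved under pure QLDP therefore do not transfer automatically to its relaxations.

Several questions remain. Our hierarchies are proved for sequential protocols, and it would be interesting to extend them to full interaction. The two bounds of Theorem~\ref{thm:contraction} differ in the power of $\kappa$, and we do not know the exact order. In all our examples, $\delta$ is at least an inverse polynomial of the input dimension. We do not know whether a superpolynomial separation persists for smaller $\delta$, when the output dimension is unrestricted. Finally, uncertainty principles may give approximately private mechanisms for other quantum learning tasks that are hard under pure privacy.

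\appendices

\section{Proof of Lemma~\ref{lem:labels}}\label{app:labels}

For (i), since $m\ge3$, we may extend the given vectors to three linearly independent vectors $u_1,u_2,u_3$. The map $(a_0,a_1,a_2)\mapsto(L(u_1),L(u_2),L(u_3))$ is linear. If a triple lies in its kernel, then a polynomial of degree at most four vanishes on the eight points of the span of $u_1,u_2,u_3$, and so the triple is zero. The map is thus a bijection of $\FF_d^3$, which proves (i).

For (ii), let $L$ be uniform in $\cF$, and let $Z$ be the number of nonzero elements of its kernel. By (i),
\begin{equation}
\E Z=\frac{d-1}d,\qquad\E[Z(Z-1)]=\frac{(d-1)(d-2)}{d^2}.
\end{equation}
If $L\ne0$, its kernel is a subspace with at most four elements, so $Z\in\{0,1,3\}$. On this set, $h(Z)\coloneqq(Z-1)(Z-3)/3$ is the indicator of $Z=0$. The two moments give $\E h(Z)=(d^2+2)/(3d^2)$. The zero map has probability $d^{-3}$ and satisfies $h(d-1)\le d^2/3$. Hence
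\begin{equation}
\Pr[L\in\cF^*]\ge\frac13-\frac1{3d}\ge\frac14.
\end{equation}

For (iii), note that $L(u)\ne0$ for $L\in\cF^*$, and that $\cF^*$ is invariant under multiplication by any nonzero element of $\FF_d$.

\section{Proof of Lemma~\ref{lem:uncertainty}}\label{app:uncertainty}

For $j\in\{1,\ldots,m\}$, set $\theta_j\coloneqq2^{-j}$ and $n_j\coloneqq32(m+1)4^j$. Let $\cS_j$ be the collection of sets $\{u\in G:|g(u)|>3\theta_j/4\}$, where $g$ ranges over averages of $n_j$ functions of the form $\pm\chi_t$. Then $|\cS_j|\le(2d)^{n_j}=2^{(m+1)n_j}$.

\underline{Choice of $B$:} Let $B$ be a uniformly random subset of $G$ of size $k$. A fixed set of $i$ points lies in $B$ with probability at most $(k/d)^i$. For any $A\subseteq G$, expanding the product gives
\begin{equation}
\E\,e^{|B\cap A|}=\E\prod_{u\in A}\big(1+(e-1)\mathbf 1[u\in B]\big)\le\Big(1+\frac{(e-1)k}d\Big)^{|A|}\le e^{2k|A|/d}.
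\end{equation}
By Markov's inequality and a union bound, the statement
\begin{equation}\label{eq:good}
|B\cap A|\le\frac{2k|A|}d+(m+1)n_j\qquad\text{for all }j\text{ and all }A\in\cS_j
\end{equation}
fails with probability at most $\sum_j(2/e)^{(m+1)n_j}<1$. Fix a set $B$ satisfying~\eqref{eq:good}.

\underline{Level sets:} Let $f=\sum_tv_t\chi_t$, where $v$ is real and $\sum_t|v_t|=1$. Sample $n_j$ independent functions, each equal to $\operatorname{sgn}(v_t)\chi_t$ with probability $|v_t|$, and let $g$ be their average. By Hoeffding's inequality,
\begin{equation}
\Pr\Big[\max_u|g(u)-f(u)|>\theta_j/4\Big]\le2d\,e^{-n_j\theta_j^2/32}=(2/e)^{m+1}<1.
\end{equation}
Hence some $A_j\in\cS_j$ satisfies
\begin{equation}
\{u:|f(u)|>\theta_j\}\subseteq A_j\subseteq\{u:|f(u)|>\theta_j/2\}.
\end{equation}
Since $|f|\le1$, we have the pointwise bounds
\begin{equation}
f^2\le4^{-m}+4\sum_{j=1}^m\theta_j^2\,\mathbf 1[|f|>\theta_j],\qquad
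\sum_{j=1}^m\theta_j^2\,\mathbf 1[|f|>\theta_j/2]\le\frac{16}3f^2.
\end{equation}
Summing the first over $B$, and then using~\eqref{eq:good} and the second, we obtain
\begin{align}
\sum_{s\in B}f(s)^2&\le1+4\sum_{j=1}^m\theta_j^2\Big(\frac{2k|A_j|}d+(m+1)n_j\Big)\\
&\le1+\frac{128k}{3d}\sum_{u\in G}f(u)^2+128m(m+1)^2\\
&\le43k\|v\|^2+\ell,
\end{align}
where the last step uses Parseval's identity $\sum_uf(u)^2=d\|v\|^2$.

\underline{Conclusion:} By homogeneity, every real vector $v$ supported on a set $S$ satisfies
\begin{equation}
\sum_{s\in B}\Big(\sum_{t\in S}v_t\chi_t(s)\Big)^2\le43k\|v\|^2+\ell\Big(\sum_t|v_t|\Big)^2\le(43k+\ell|S|)\|v\|^2.
\end{equation}
The real matrix $(\chi_t(s))_{s\in B,\,t\in S}$ therefore has squared operator norm at most $43k+\ell|S|$. The same holds for its transpose, acting on complex vectors. Thus, for every unit vector $\psi\in\CC^B$,
\begin{equation}
\sum_{t\in S}\Big|\sum_{s\in B}\psi_s\chi_t(s)\Big|^2\le43k+\ell|S|.
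\end{equation}
Finally, $\chi_t(L(s))=\chi_{L^{\mathsf T}t}(s)$, and $L^{\mathsf T}$ permutes $G$ when $L\in\cF^*$. The last bound thus holds for each function in~\eqref{eq:density}, and~\eqref{eq:spreading} follows by taking convex combinations.

\end{document}
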